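# A SHARP STABILITY THRESHOLD FOR THE ANCHORED META-SOLVER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent meta-solver for double oracle computes a quantal-response equilibrium (QRE) at temperature $\tau$, anchored at its own previous output mixed with uniform mass $\varepsilon$. One such solve is $(2/\tau)$-Lipschitz in the payoffs. We ask whether this stability survives when each output becomes the next anchor. The answer depends on a single number, $b=\tau\log\frac1{1-\varepsilon}$. Consider $n\times n$ games in which a unilateral deviation changes the payoff by at most $1$. If $b>1$, the whole loop is Lipschitz, uniformly in $n$ and in the number of rounds. If $b<1$, there are pairs of games of size polynomial in $T$, at distance $2^{-\Omega(\sqrt T/\log T)}$, whose meta-solutions differ by a constant within $T$ rounds. The worst-case Lipschitz constant is then $\exp(n^{\Theta(1)})$, although the loop converges on every game. The same number governs accuracy: the worst-case limiting gap is exactly $\min\{b,1\}$. Hence every fixed choice of $(\tau,\varepsilon)$ with a nontrivial guarantee on all population sizes is unstable. We also determine exactly when the associated double-oracle algorithm terminates, and show that for small $\varepsilon$ its exploitability can take $\tilde\Theta(n/\varepsilon)$ rounds to settle. The instability construction extends to optimistic multiplicative weights.

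## 1 Introduction

Double oracle (McMahan et al., 2003) and policy-space response oracles (Lanctot et al., 2017) alternate between solving a small *meta-game* and adding best responses to its solution. The meta-game is usually estimated, so its solver should be insensitive to payoff errors. Anonymous (2026) proposes the anchored QRE for this purpose. In each round, the solver penalizes the KL divergence from a mixture of the previous solution and the uniform distribution.

That paper proves a Lipschitz constant of $2/\tau$ for a fixed anchor, and its noise guarantees are conditional on the anchors that occur. But the anchor is itself computed from the estimated payoffs, so an error made in one round enters all later rounds. The paper calls this effect anchor propagation and leaves it outside its bounds. Is the loop as stable as one of its steps?

There is reason to expect so. Each step is implicit and strongly regularized, every strategy keeps a mass floor, and a fixed fraction of the past is discarded in each round. We show that the loop even converges linearly to a unique limit. Nevertheless, its stability has a sharp threshold in the quantity

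$$b=\tau\log\frac1{1-\varepsilon},$$

which we call the *leak*. Mixing multiplies a strategy's inherited mass by $e^{-b/\tau}$, so $b$ is roughly the payoff advantage that a strategy needs to sustain itself. If no advantage that large exists, errors die out. If one exists, a few strategies can collect a constant share of the mass while receiving almost none of the uniform mixture. Among those strategies the loop barely forgets, and we can make it iterate a chaotic map.

**Contributions.**

1. **The limit and the exact termination condition.** The loop converges to a Bose–Einstein distribution whose gaps are below $b$, and this bound is tight (Theorem 4.1). At constant temperature, perturbed double oracle reaches a target gap $\theta$ on every game if and only if $\theta\ge b$ (Corollary 4.2). The previous sufficient condition was $\theta>\tau\log(n/\varepsilon)$.

2. **The stability threshold.** This is the main result. On games with deviation gains at most $1$, the Lipschitz constant of the loop is bounded if $b>1$ and is $\exp(n^{\Theta(1)})$ if $b<1$ (Theorems 5.1 and 5.2).

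3. **Late relapse.** For $b\le1/2$, the gap can exceed a constant independent of $\varepsilon$ as late as round $\tilde\Omega(n/\varepsilon)$. This matches the convergence rate up to logarithms (Theorem 6.1).

## 2 Related Work

**Selection and mutation.** Mixing multiplicative weights with the uniform distribution is the fixed-share update of Herbster & Warmuth (1998). With one player, our loop is the house-of-cards model of Kingman (1978), who found its limit and its condensation threshold. We take the condensation picture from that work.

In zero-sum games, Bauer et al. (2019) bound the exploitability of replicator–mutator rest points. Abe et al. (2022; 2023) prove linear convergence to these points, in continuous time and for sufficiently small explicit steps. Theorem 4.1 adapts their Lyapunov function to the implicit step, where no step-size condition is needed. These works do not bound the sensitivity of the trajectory to the payoffs.

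**Instability of entropic dynamics.** Sato et al. (2002) observe chaos numerically in zero-sum replicator dynamics. Cheung & Piliouras (2019; 2020) prove that multiplicative weights expands volume in zero-sum games, whereas its convergent optimistic variant contracts volume.

The closest sensitivity result is due to Vansover-Hager et al. (2026), who show that mirror descent can amplify errors in its initialization exponentially fast. Their entropic example uses a linear objective to grow a coordinate of small mass. From a uniform start, that mechanism can amplify by a factor of at most $O(n)$. We obtain a factor $\exp(n^{\Omega(1)})$ for payoff errors, from a uniform start and under a mass floor. We know of no earlier superpolynomial bound of this kind for a convergent entropic method in zero-sum games.

**Slow last iterates.** Cai et al. (2024) show that optimistic multiplicative weights has no uniform last-iterate rate, and attribute this to its failure to forget. Theorem 6.1 gives a lower bound for a method that forgets at a fixed rate. One of our auxiliary estimates, Lemma B.1, follows an idea of Cai et al. (2025): combine a mass floor with square-summable movement.

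## 3 Preliminaries

A meta-game is a matrix $A$ over populations $\Pi_1,\Pi_2$ of sizes $n_1,n_2$, with $n=\max_i n_i\ge2$. We view a profile $z=(\mu,\nu)$ as one vector indexed by $\Pi_1\sqcup\Pi_2$. Products and functions of vectors act coordinatewise, and KL divergences are summed over the two players. The linear payoff map $g(z)=(A\nu,-A^\top\mu)$ satisfies

$$\langle g(v),v\rangle=0\quad\text{for every vector }v.\tag{1}$$

Let $\mathrm{gap}_i(z)=\max_{s\in\Pi_i}g_s(z)-\sum_{s\in\Pi_i}z_sg_s(z)$. The exploitability $\mathrm{NashConv}(z)$ is the sum of the two gaps.

The *spread* of $A$ is the largest difference between two entries in a common row or column. A *unit game* is an $n\times n$ game of spread at most $1$. Unit games form a convex set, and their gaps never exceed $1$. After adding a constant, their entries lie in $[-1,1]$.

**The anchored loop.** Fix $\tau>0$ and $\varepsilon\in(0,1)$, and let $u$ be the uniform profile. The loop is

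$$\rho^t=(1-\varepsilon)z^{t-1}+\varepsilon u,\qquad z^t_s\propto\rho^t_s\,e^{g_s(z^t)/\tau},\tag{2}$$

normalized separately for each player. It starts at $z^0=u$ unless stated otherwise. The second equation defines the anchored QRE. It has a unique solution, the saddle point of a strongly concave–convex function (McKelvey & Palfrey, 1995; Sokota et al., 2023). Equation (2) is Algorithm 1 of Anonymous (2026) at constant temperature, on populations that have stopped growing.

**Growth exponents.** For $s\in\Pi_i$, define

$$\Psi_s(z)=\frac{g_s(z)-b}{\tau}+\log\sum_{s'\in\Pi_i}z_{s'}e^{-g_{s'}(z)/\tau},\qquad \Psi=\max_s\Psi_s.$$

Solving (2) for its normalizer gives the first relation below, and Jensen's inequality gives the second:

$$(1-\varepsilon)\frac{z^t_s}{\rho^t_s}=e^{\Psi_s(z^t)},\qquad \mathrm{gap}_i(z)\le b+\tau\Psi(z).\tag{3}$$

On unit games, $\Psi\le(1-b)/\tau$.

Throughout, $L=\log(n/\varepsilon)$, and $\tilde\Theta,\tilde\Omega$ hide powers of $L$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\tau$ and, where it appears, on an upper bound $b_0<1$ for $b$.

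## 4 The Limit of the Anchored Loop

**Theorem 4.1 (Convergence and exact bias).** *On every game, the loop has a unique fixed point $z^\star$.*

*(i) There are numbers $\lambda_i>\max_{s\in\Pi_i}g_s(z^\star)$ such that*

$$z^\star_s=\frac{\varepsilon}{(1-\varepsilon)n_i}\cdot\frac1{e^{(\lambda_i-g_s(z^\star))/\tau}-1}\qquad(s\in\Pi_i).$$

*Moreover, $e^{\Psi(z^\star)}\le1-\varepsilon/n$ and $\mathrm{gap}_i(z^\star)<b$.*

*(ii) From any start with full support, $V_t=\mathrm{KL}(z^\star\|z^t)$ satisfies*

$$V_t\le e^{\Psi(z^\star)}V_{t-1},\qquad\sum_{t\ge1}\|z^t-z^{t-1}\|_1^2\le24V_0.$$

*(iii) For each $\beta\in(0,b]$, there are $n\times n$ games of spread $\beta$ on which $\inf_t\mathrm{gap}_i(z^t)\to\beta$ as $n\to\infty$. (Proof in Appendix A.)*

Thus the supremum of the limiting gap over unit games is $\min\{b,1\}$. The uniform start has $V_0\le2\log n$, so Pinsker's inequality gives, on unit games,

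$$\mathrm{NashConv}(z^t)\le2b+\|z^t-z^\star\|_1\le2b+4\sqrt{\log n}\,(1-\varepsilon/n)^{t/2}.\tag{4}$$

**Corollary 4.2 (Exact termination condition).** *Run double oracle with the meta-solver (2), extending $z^{t-1}$ by zeros on new strategies. Use exact payoffs and exact best responses, append every new response, and stop when both full-game gaps are below $\theta$. The algorithm stops on every finite game, from all initial populations, if and only if $\theta\ge b$.*

This settles, for constant temperature, the regime left uncovered by Proposition B.2 of Anonymous (2026). For $\varepsilon=0.01$ and $n=60$, the smallest guaranteed target drops from about $8.7\tau$ to about $0.01\tau$.

## 5 The Stability Threshold

Write $z^t(A)$ for the $t$-th iterate on $A$, and $\|\cdot\|_\infty$ for the largest absolute entry. Define

$$\Lambda_t(n)=\sup\frac{\|z^t(A)-z^t(\hat A)\|_1}{\|A-\hat A\|_\infty},$$

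where the supremum is over distinct $n\times n$ unit games. The known one-step bound is $\Lambda_1\le2/\tau$.

**Theorem 5.1 (Upper bounds).** *(i) If $b>1$, then for all $t$ and $n$,*

$$\Lambda_t(n)\le\frac{2/\tau}{1-e^{-(b-1)/(2\tau)}}.$$

*If $b=1$, then $\Lambda_t(n)\le2t/\tau$.*

*(ii) For every $b$,*

$$\Lambda_t(n)\le\exp\!\Big(C\big(L\min\{t,\,nL/\varepsilon\}\big)^{3/4}\Big),\qquad\limsup_{t\to\infty}\Lambda_t(n)\le\frac{4n}{\tau\varepsilon}.$$

**Theorem 5.2 (Stretched-exponential sensitivity).** *There is an absolute constant $p$ with the following property. Let $b\le b_0<1$, let $T$ be large enough in terms of $\tau$ and $b_0$, and let $T^p\le n\le T^{2p}$. Then there are skew-symmetric $n\times n$ unit games $A,\hat A$ and a round $t\le T$ such that*

$$\|A-\hat A\|_\infty\le2^{-c\sqrt T/\log T},\qquad\|z^t(A)-z^t(\hat A)\|_1\ge c.$$

For fixed $\tau$ and $\varepsilon$, the two theorems give

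$$\sup_t\Lambda_t(n)=\begin{cases}O(1)&\text{if }b>1,\\ \exp(n^{\Theta(1)})&\text{if }b<1.\end{cases}$$

By Theorem 4.1, the second case is exactly the one in which the limiting gap is bounded away from its trivial maximum. The default parameters of Anonymous (2026) have $b<0.006$.

The proofs are in Appendix B. The lower bound first shields a small game from the mixing by surrounding it with dominated strategies. Put $c_0=(1-b_0)/4$ and $\Delta=(1+b_0)/2$. Given a skew-symmetric $N\times N$ *core* $H$ with $\|H\|_\infty\le c_0$ and $N<n$, define the $n\times n$ unit game

$$A=\begin{pmatrix}H&\Delta\mathbf 1\mathbf 1^\top\\-\Delta\mathbf 1\mathbf 1^\top&0\end{pmatrix}.\tag{5}$$

Uniqueness of the QRE gives $\mu^t=\nu^t$. Let $\sigma_t$ be the mass of $\mu^t$ on the core, and let $y^t$ be its conditional distribution there. Thus $y^0=\pi$, the uniform distribution on the core.

**Lemma 5.3 (Shielding).** *If $b\le b_0$, then*

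$$y^t=\big((1-\varepsilon_t)y^{t-1}+\varepsilon_t\pi\big)\,e^{\sigma_tHy^t/\tau}\big/Z_t,\tag{6}$$

*where $Z_t$ is the normalizer, $\sigma_t\ge c$ for $t\ge C\log n$, and*

$$\frac{\varepsilon N}{n}\le\varepsilon_t\le\frac{\varepsilon_t}{1-\varepsilon_t}\le C\Big(e^{-ct}+\frac{\varepsilon N}{n}\Big).$$

Our core is a sequence of stages, each of which takes the mass from the one before. If one stage holds the mass for a rescaled time $x$, the next holds it for time $1-x$. The stay at a third stage ends when either of two rival strategies emerges, with head starts proportional to $x$ and $1-x$. The length of this third stay is therefore a tent map of $x$. Within $T$ rounds we can apply the map $\Omega(\sqrt T/\log T)$ times.

**Corollary 5.4 (Methods without mixing).** *At any fixed step size, the conclusion of Theorem 5.2 holds, with games of size polynomial in $T$, for the entropic proximal point method ($\varepsilon=0$) and for optimistic multiplicative weights. Both start from the uniform profile.*

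## 6 Late Relapse

For unit games with $b>1$, Theorem 4.1 gives the contraction factor $e^{-(b-1)/\tau}$, independently of $n$. For small $b$, bound (4) needs about $n/\varepsilon$ rounds. This delay is real.

**Theorem 6.1 (A large gap at a late round).** *Let $b\le1/2$. Suppose $n$ is large enough in terms of $\tau$, and $n\ge L^{70}$. Then there are an $n\times n$ unit game and a round $t\ge n/(\varepsilon L^{63})$ at which both gaps are at least $\min\{1/10,\tau/5\}$. (Proof in Appendix C.)*

For fixed $\tau$, small $\varepsilon$ and such $n$, the worst-case time after which the exploitability stays below $3b$ is therefore $\tilde\Theta(n/\varepsilon)$.

The core here is a chain in which each strategy beats its predecessor, a weighted form of the Volterra lattice (Kac & van Moerbeke, 1975). The winning margins double along the chain. The mass waits a long time at the first strategy and then moves ever faster, until the margin against it is a constant.

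## A Proofs for Section 4

**Proof of Theorem 4.1.** The map $z^{t-1}\mapsto z^t$ is continuous, so Brouwer's theorem gives a fixed point $z^\star$. Every fixed point has full support, so uniqueness will follow from (ii).

*(i)* Let $\rho^\star$ be the anchor of $z^\star$. By (3),

$$a_s:=e^{\Psi_s(z^\star)}=\frac{(1-\varepsilon)z^\star_s}{\rho^\star_s}=1-\frac{\varepsilon}{n_i\rho_s^\star}\le1-\frac\varepsilon n.$$

Hence $z_s^\star=\frac{\varepsilon}{(1-\varepsilon)n_i}\frac{a_s}{1-a_s}$, which has the stated form. The gap bound follows from (3), since $\Psi(z^\star)<0$.

*(ii)* Let $\phi(r)=r-1-\log r$. For positive vectors put $D(v\|w)=\sum_sv_s\phi(w_s/v_s)$, which equals KL on profiles. Set

$$r=z^{t-1}/z^\star,\qquad w=z^\star\rho^t/\rho^\star=z^\star(ar+1-a).$$

By (2), $\log(z^t/w)$ equals $g(z^t-z^\star)/\tau$ up to one additive constant per player. By (1), it is orthogonal to $z^t-z^\star$. The three-point identity for $D$ and the convexity of $\phi$ now give

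$$V_t+D(z^t\|w)=D(z^\star\|w)\le\sum_sz_s^\star a_s\phi(r_s)=V_{t-1}-J,$$

where $J=\sum_sz_s^\star(1-a_s)\phi(r_s)$. The middle inequality proves the contraction.

Next, $\phi(r)\ge(r-1)^2/(2r+2)$. Profiles have total mass $2$, and $w$ has total mass at most $4$. Cauchy–Schwarz therefore gives

$$\|z^t-w\|_1^2\le12D(z^t\|w),\qquad\|w-z^{t-1}\|_1^2=\Big(\sum_s(1-a_s)|z^{t-1}_s-z^\star_s|\Big)^2\le8J.$$

Thus $\|z^t-z^{t-1}\|_1^2\le24(V_{t-1}-V_t)$, and the sum telescopes.

*(iii)* Take $A_{xy}=\beta(\mathbb I[x=1]-\mathbb I[y=1])$. Each player puts the same mass $q_t$ on strategy $1$ and has gap $\beta(1-q_t)$. The update of $q_t$ is an increasing map and $q_1\ge q_0$, so $q_t$ increases to its limit $q^\star$.

Let $q$ be a limit point of $q^\star$ as $n\to\infty$. The fixed-point equation gives

$$q\big(1-(1-\varepsilon)q\big)=e^{(\beta-b)/\tau}q(1-q)\le q(1-q).$$

Hence $\varepsilon q^2\le0$, and $q=0$. □

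**Proof of Corollary 4.2.** Suppose $\theta\ge b$ and the run never stops. The populations are eventually constant. From then on they contain the best responses, so the full-game gaps equal the meta-game gaps. By Theorem 4.1, these converge to values below $b$, a contradiction.

If $\theta<b$, use Theorem 4.1(iii) with $\beta=b$, large $n$ and full initial populations. □

## B Proofs for Section 5

**Lemma B.1 (Total growth).** *On unit games, $\sum_{t\le T}\max\{\Psi(z^t),0\}\le C(LT)^{3/4}$.*

*Proof.* Shift the entries into $[-1,1]$. The sum in the definition of $\Psi_s$ then lies in $[e^{-1/\tau},e^{1/\tau}]$, so $\Psi_s$ is $C$-Lipschitz in $\ell_1$. By (2) and (3),

$$z_s^t\ge e^{-L-1/\tau},\qquad z^t_s\ge e^{\Psi_s(z^t)}z_s^{t-1}.$$

Fix $\theta\in(0,1/\tau]$ and let $W=\lceil4(L+1/\tau)/\theta\rceil$. Suppose $\Psi_s(z^t)\ge\theta$. Since $z_s$ cannot exceed $1$, $\Psi_s$ must fall to at most $\theta/2$ within $W$ rounds. Consequently,

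$$\sum_{t<r\le t+W}\|z^r-z^{r-1}\|_1^2\ge c\theta^2/W.$$

Each round belongs to at most $W$ such windows. By Theorem 4.1(ii), at most $CL^3/\theta^4$ rounds have $\Psi(z^t)\ge\theta$. The $j$-th largest value of $\Psi(z^t)$ is therefore at most $C(L^3/j)^{1/4}$. Summing over $j\le T$ proves the lemma. □

**Proof of Theorem 5.1.** Perturb $A$ in a direction $E$, and let $v^t$ be the derivative of $\log z^t$. Then $v^0=0$, and $z^tv^t$ sums to zero for each player. Put $a^t=(1-\varepsilon)z^{t-1}/\rho^t\le1$. Differentiating (2) gives, up to one additive constant per player,

$$v^t=a^tv^{t-1}+\frac1\tau g(z^tv^t)+\frac1\tau\big(E\nu^t,-E^\top\mu^t\big).$$

Take the inner product with $z^tv^t$. The constants vanish, and so does the middle term, by (1). Write $R_t^2=\sum_sz_s^t(v_s^t)^2$. By (3), $z^t_s(a^t_s)^2\le z^t_sa^t_s=e^{\Psi_s(z^t)}z_s^{t-1}$. Cauchy–Schwarz gives

$$R_t\le e^{\Psi(z^t)/2}R_{t-1}+\sqrt2\,\|E\|_\infty/\tau.$$

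The same calculation shows that the homogeneous linearized equation has only the zero solution. The derivatives therefore exist, by the implicit function theorem.

We have $\|z^tv^t\|_1\le\sqrt2R_t$. Integrating along segments of unit games yields

$$\Lambda_t(n)\le\frac2\tau\sup_A\sum_{k=1}^t\exp\Big(\frac12\sum_{k<r\le t}\Psi(z^r)\Big).\tag{7}$$

Part (i) follows from $\Psi\le(1-b)/\tau$.

For part (ii), Lemma B.1 bounds the sum in (7) by $te^{C(Lt)^{3/4}}$. Also, (4) and the Lipschitz continuity of $\Psi$ give, uniformly in $A$,

$$\Psi(z^r)\le\log(1-\varepsilon/n)+C\sqrt{\log n}\;e^{-\varepsilon r/(2n)}.$$

This is at most $-\varepsilon/(2n)$ once $r\ge T_0=CnL/\varepsilon$. So for every $t$, the sum in (7) is at most $(T_0+Cn/\varepsilon)e^{C(LT_0)^{3/4}}$. Together these prove the first bound. The same display bounds the limit superior of the sum, uniformly in $A$, by $(1-\sqrt{1-\varepsilon/n})^{-1}\le2n/\varepsilon$. □

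**Proof of Lemma 5.3.** A core strategy $s$ earns $\sigma_t(Hy^t)_s+(1-\sigma_t)\Delta$. Every other strategy earns $-\sigma_t\Delta$. Conditioning (2) on the core gives (6), with

$$\varepsilon_t=\frac{\varepsilon N/n}{(1-\varepsilon)\sigma_{t-1}+\varepsilon N/n}.$$

Every core strategy has an advantage of at least $\Delta-c_0\ge b+c_0$ over the others. Hence $1/\sigma_t-1\le e^{-c_0/\tau}/\sigma_{t-1}$. Since $\sigma_0=N/n$,

$$1/\sigma_t\le e^{-c_0t/\tau}\,n/N+C.$$

All the stated bounds follow, using $1/(1-\varepsilon)\le e^{1/\tau}$. □

In the constructions below we merge identical core strategies into *types*. Equation (6) remains valid, with $\pi_s$ the fraction of the core that has type $s$.

**Proof of Theorem 5.2.** Set

$$\alpha=T^{-1/2},\quad N=T^{20000},\quad p=10^5,\quad\ell=\log N,\quad\delta=2\log T=10^{-4}\ell.$$

Thus $n\ge N^5$. By Lemma 5.3, $\sigma_t\ge c$ for $t\ge\sqrt T$, whatever the core. We can therefore choose an integer $K\ge c\sqrt T/\log T$ such that

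$$\alpha\sum_{t=1}^T\sigma_t>(2K+2)\ell.\tag{8}$$

*The game.* The core has stages $0,\dots,2K+1$. Each odd stage $j\ge3$ has two types, and every other stage has one. Each type outside stage $0$ is a single strategy. The remaining core strategies are copies of the type in stage $0$.

Define the occupation times

$$X_s(t)=\alpha\sum_{r=1}^t\sigma_ry_s^r,\qquad Y_j(t)=\sum_{s\text{ in stage }j}X_s(t).$$

Let $H=\tau\alpha M$, where $M$ is skew-symmetric and vanishes within each stage. We specify $M$ through the linear forms $\mathrm{gain}_s=\sum_{s'\text{ earlier}}M_{ss'}X_{s'}$. For a parameter $\xi\in[0.4,0.6]$ and $0\le k<K$, they are as follows.

| Type | Gain |
|---|---|
| stage $1$ | $Y_0/\xi$ |
| stage $2k+2$ | $Y_{2k+1}+Y_{2k}$ |
| stage $2k+3$, first type | $(5Y_{2k+2}+20Y_{2k})/13$ |
| stage $2k+3$, second type | $(5Y_{2k+2}+20Y_{2k+1})/13$ |

Here $\|M\|_\infty\le5/2$, so (5) defines a unit game $A(\xi)$ for large $T$.

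For stage $0$, set $\mathrm{gain}\equiv\ell$ by convention. Let $G_j$ be the largest gain in stage $j$, and put

$$\mathrm{loss}_s=\sum_{s'\text{ later}}M_{s's}X_{s'},\qquad U_s=-\ell+\mathrm{gain}_s-\mathrm{loss}_s.$$

Gains and losses are nondecreasing in time. For $s$ in stage $j$, with $Y_{2K+2}=0$,

$$\tfrac5{13}Y_{j+1}\le\mathrm{loss}_s\le\tfrac52\sum_{i>j}Y_i.\tag{9}$$

*Step 1: the scores $U_s$ control the masses.* We show that for $t\le T$,

$$U_s(t)\le\delta,\qquad\text{and}\qquad y_s^t\le Ce^{U_s(t)}+C/N\ \text{ whenever }\mathrm{gain}_s(t)\le2\ell.\tag{10}$$

The exponent in (6) is $x=\alpha\sigma_tMy^t=U(t)-U(t-1)$. It satisfies $\langle y^t,x\rangle=0$ and $\|x\|_\infty\le5\alpha/2$. Thus $1/Z_t=\langle y^t,e^{-x}\rangle$ lies in $[1,1+7/T]$.

Lemma 5.3 gives $\sum_{t\le T}\varepsilon_t/(1-\varepsilon_t)\le C$ and $\sum_{\sqrt T<t\le T}\varepsilon_t\le N^{-3}$. Also $\pi_s\le e^{U_s(0)}\le2\pi_s$. Unrolling (6) yields

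$$ce^{U_s(t)}\le y_s^t\le Ce^{U_s(t)}+C\pi_s\sum_{r\le t}\varepsilon_re^{U_s(t)-U_s(r-1)}.$$

The left inequality gives $U_s(t)\le\delta$. For $r\le\sqrt T$ we have $|U_s(r-1)-U_s(0)|\le5/2$, so these terms contribute at most $Ce^{U_s(t)}$. For later $r$, we use $U_s(t)-U_s(r-1)\le\mathrm{gain}_s(t)\le2\ell$, so those terms contribute at most $C/N$. This proves (10).

Call a type *idle* in round $t$ if $U_s(t)\le-\delta$ and $\mathrm{gain}_s(t)\le2\ell$. Its mass is then at most $CT^{-2}$. There are $3K+2$ types, so

$$\text{all idle rounds of all types together contribute at most }1\text{ to }\textstyle\sum_jY_j(T).\tag{11}$$

Call stage $j$ *asleep* at time $t$ if $G_j(t)\le\ell-\delta$. Its types have then been idle in every round up to $t$.

*Step 2: the stages take over in order.* Let $m_j$ be the value of $Y_j$ that makes $G_{j+1}=\ell$ when the earlier stages have their final occupation times:

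$$m_0=\xi\ell,\qquad m_{2k+1}=\ell-Y_{2k}(T),\qquad m_{2k+2}=2.6\,\ell-4\max\{Y_{2k}(T),Y_{2k+1}(T)\}.$$

**Claim.** Let $j\le2K+1$, and suppose $m_i\in[0.39\ell,0.61\ell]$ for all $i<j$. Then there is a time $t_j\le T$ such that:

- (a) all stages after $j$ are asleep at $t_j$, and $Y_j(t_j)\le20\delta+1$;
- (b) all types before stage $j$ are idle throughout $(t_j,T]$;
- (c) $G_j(T)\le\ell+3\delta$;
- (d) $|Y_i(T)-m_i|\le4\delta$ for all $i<j$.

For $j=0$, take $t_0=0$. Now assume the claim for some $j\le2K$, and let $m_j$ lie in the stated range. Let $\beta_j\in[5/13,5/2]$ be the coefficient of $Y_j$ in $G_{j+1}$. By (b) and (11),

$$\big|G_{j+1}(t)-\ell-\beta_j(Y_j(t)-m_j)\big|\le2\qquad(t_j\le t\le T).\tag{12}$$

Let $t_{j+1}$ be the first round after $t_j$ in which $Y_{j+1}\ge20\delta$ or $Y_j\ge0.62\ell$. Up to and including that round, or up to $T$ if there is none, we have $Y_{j+1}\le20\delta+1$ and $Y_i\le0.62\ell+1$ for $i\le j$. Induction on $i\ge j+2$ then gives

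$$G_i\le20\delta+1+\tfrac{20}{13}(0.62\ell+1)<\ell-\delta,$$

so stage $i$ is asleep and $Y_i\le1$. In particular, $\sum_iY_i\le(2K+2)\ell$ during this period. By (8), the round $t_{j+1}\le T$ exists.

At $t_{j+1}$, equations (9)–(11) give $G_{j+1}\le\ell+\delta+5/2$. By (12), $Y_j\le m_j+3\delta<0.62\ell$. It must therefore be the condition $Y_{j+1}\ge20\delta$ that holds. So stage $j+1$ is not asleep, and (12) gives $Y_j\ge m_j-3\delta$.

After $t_{j+1}$, (c) and (9) show that each type in stage $j$ has gain at most $2\ell$ and

$$U_s\le3\delta-\tfrac5{13}\cdot20\delta<-\delta.$$

These types are idle from then on. By (11), the sum $Y_0+\dots+Y_j$ grows by at most $1$ after $t_{j+1}$, so $G_{j+1}$ grows by at most $5/2$. This proves (a)–(d) for $j+1$.

*Step 3: the tent map.* Put $x_k(\xi)=Y_{2k}(T)/\ell$, a continuous function of $\xi$. Let

$$I=[0.45,0.55],\qquad f(x)=0.6-4|x-\tfrac12|.$$

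Note that $f(I)=[0.4,0.6]$. The claim gives $|x_0-\xi|\le0.002$.

Suppose $x_0,\dots,x_k\in I$, and apply the claim successively for $i=0,\dots,k$. First, $m_{2i+1}=(1-x_i)\ell$ is in range. Then (d) gives $|m_{2i+2}-f(x_i)\ell|\le16\delta$, so $m_{2i+2}$ is also in range. One more application of (d) gives

$$|x_{k+1}-f(x_k)|\le0.002\qquad(k<K).\tag{13}$$

We now use the standard interval-covering argument for such maps. Call a parameter interval *$k$-good* if $x_0,\dots,x_k\in I$ throughout it and $x_k$ takes the two endpoint values of $I$ at its ends. By continuity, a $0$-good interval exists.

A $k$-good interval contains a point where $x_k=1/2$. By (13), $x_{k+1}>0.55$ at that point, while $x_{k+1}<0.45$ at both ends. Each side of the point therefore contains a $(k+1)$-good interval.

Choosing the shorter one each time produces a $K$-good interval of length at most $2^{-K}$. Label its ends so that $x_K(\xi)=0.55$ and $x_K(\hat\xi)=0.45$. For large $T$,

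$$\|A(\xi)-A(\hat\xi)\|_\infty=\tau\alpha\,|1/\xi-1/\hat\xi|\le2^{-K}.$$

*Step 4: a constant separation.* Let $s$ be the strategy in stage $2K$, and take the window $W=(t_{2K},t_{2K+1}]$ of the run with parameter $\xi$. By the claim, $X_s$ grows by at least $0.55\ell-20\delta-2\ge0.54\ell$ during $W$, while $\sum_jY_j$ grows by at most $\ell$. In the run with parameter $\hat\xi$, $X_s$ never exceeds $0.45\ell$. Hence

$$\sum_{t\in W}\big(\mu_s^t(\xi)-\mu_s^t(\hat\xi)\big)\ge0.09\,\ell/\alpha\ge0.09\sum_{t\in W}\sigma_t(\xi).$$

Every $t\in W$ exceeds $\sqrt T$, because $\alpha t\ge Y_{2K}(t)\ge20\delta$. So $\sigma_t\ge c$ on $W$, and some round in $W$ has the required separation. □

**Proof of Corollary 5.4.** Let the step size be $1/\tau$. Play the core $H$ alone, so that $\sigma_t=1$. The preceding proof uses the dynamics only through (10) and continuity in $\xi$. For the proximal point method, Step 1 applies with $\varepsilon_t=0$.

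Optimistic multiplicative weights plays $y^1=\pi$ and then

$$y^t\propto\pi\exp\big(MX(t-1)+\alpha My^{t-1}\big).$$

Let $\Phi_t=\langle\pi,e^{MX(t)}\rangle$ and $q^t=\pi e^{MX(t)}/\Phi_t$. Then $y^t=q^{t-1}e^{O(\alpha)}$. By skew-symmetry,

$$\Phi_t/\Phi_{t-1}=\langle q^{t-1},e^{\alpha My^t}\rangle=1+\alpha\langle q^{t-1}-y^t,My^t\rangle+O(\alpha^2)=1+O(1/T).$$

Thus $\Phi_t=\Theta(1)$ and $y_s^t=\Theta(e^{U_s(t)})$ for $t\le T$, which implies (10). □

## C Proofs for Section 6

**Proof of Theorem 6.1.** Use (5) with $b_0=1/2$, so that $c_0=1/8$ and $\Delta=3/4$. Set

$$N=\lceil L^{20}\rceil,\qquad T=\frac{n}{\varepsilon N^3},\qquad\kappa=\min\{1/8,\tau/4\}.$$

The core has types $1,\dots,K$. Type $1$ has $N-K+1$ copies, and every other type has one. The only nonzero payoffs in the core are

$$H_{k+1,k}=-H_{k,k+1}=\kappa_k:=\kappa\,2^{k+1-K}\qquad(1\le k<K).$$

Choose $K$ so that $L^2/T<\kappa_1\le2L^2/T$. Then $3\le K\le2L$.

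Put $t_1=\lfloor1/\kappa_1\rfloor$, so that $t_1\ge n/(\varepsilon L^{63})\ge L^7$. Write $\bar\varepsilon_t=\varepsilon_t/(1-\varepsilon_t)$. Lemma 5.3 gives

$$\sum_{t\le T}\bar\varepsilon_t\le C,\qquad\sum_{t_1<t\le T}\bar\varepsilon_t\le1/N,\qquad\sigma_t\ge c\ \text{ for }t>t_1.$$

All rounds considered below are at most $T$.

*Step 1: flows along the chain.* In round $t$, write

$$\gamma_k=\sigma_t\kappa_k/\tau\le\tfrac14,\qquad F_k=\gamma_ky_ky_{k+1},\qquad x_k=\gamma_{k-1}y_{k-1}-\gamma_ky_{k+1},$$

where terms with indices out of range are zero. Thus $y_kx_k=F_{k-1}-F_k$.

Let $d_t=1/Z_t-1=\sum_ky_k(e^{-x_k}-1+x_k)$. Then

$$0\le d_t\le\sum_ky_kx_k^2\le\sum_k\gamma_kF_k.$$

Define the head mass $h_k=\sum_{j\le k}y_j$ and the tail mass $S_k=\sum_{j\ge k}y_j$. Multiply (6) by $e^{-x_j}\ge1-x_j$ and sum over $j\le k$. This gives $h_k^t+F_k^t\le h_k^{t-1}+\varepsilon_t+d_t$, and hence $\sum_tF_k^t\le C+\sum_td_t$.

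Since $\sum_k\kappa_k/\tau\le1/2$, it follows that $\sum_td_t\le\frac12(C+\sum_td_t)$. Therefore $\prod_tZ_t^{-1}\le C$.

The same summation over heads and over tails, with $F_{k-1}\le\gamma_{k-1}y_{k-1}S_k$, also gives

$$h_k^t\le\frac{h_k^{t-1}+\varepsilon_t}{Z_t},\qquad S_k^t\le\frac{S_k^{t-1}+\varepsilon_tK/N}{Z_t}\,e^{2\gamma^t_{k-1}y^t_{k-1}},\tag{14}$$

the latter for $k\ge2$. In particular, $S_2^{t_1}\le CL/N$.

*Step 2: the mass advances one type at a time.* For $1\le k\le K-2$, let $t_{k+1}$ be the first round after $t_k$ in which $\omega=\log(y_{k+1}/y_k)$ is at least $2\log L$. Call $(t_k,t_{k+1}]$ *phase $k$*.

Each completed phase adds a mass $y_k\le L^{-2}$ to the head. By (14), $h_{k-1}\le C(KL^{-2}+1/N)\le C/L$ throughout phase $k$. We prove by induction on the round that also

$$S_{k+2}\le L^{-2}\quad\text{throughout phase }k.\tag{15}$$

Fix a round $t$ in phase $k$, and assume (15) in all earlier rounds of all phases. Then $y_k^{t_k}\ge0.9$. In the rounds of phase $k$ before $t$, we have $y_k+y_{k+1}\ge0.95$. Consequently $y_k\ge1/(2L^2)$ and $x_{k+1}-x_k\ge\gamma_k/2$ in those rounds.

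Mixing in round $r$ lowers $\omega$ by at most $\bar\varepsilon_r/y_k^{r-1}$. These terms sum to at most $2L^2/N\le1$. With $w_r=\sum_{t_k<r'\le r}\gamma_k^{r'}$, we obtain

$$2\log L>\omega^{t-1}\ge\omega^r+\tfrac12(w_{t-1}-w_r)-1\qquad(t_k\le r<t).$$

By (6) and $\varepsilon_{t_k}\ge\varepsilon N/n$, we have $\omega^{t_k}\ge-L-1$. Hence $w_t\le3L$. The display also gives $y_{k+1}^r\le\min\{1,eL^2e^{-(w_{t-1}-w_r)/2}\}$. Since the increments of $w$ are at most $1/4$, comparison with an integral yields

$$\sum_{t_k<r\le t}\gamma_k^ry_{k+1}^r\le4\log L+C.$$

As $\gamma_{k+1}=2\gamma_k$, equation (14) now gives

$$S_{k+2}^t\le CL^{16}\big(S_{k+2}^{t_k}+1/N\big).$$

It remains to bound $S_{k+2}^{t_k}$. In each completed phase $j<k$, apply (14) to $S_{j+3}$, starting from $S_{j+3}^{t_j}\le S_{j+2}^{t_j}$. Here $\gamma_{j+2}=4\gamma_j$ and $y_{j+2}\le L^{-2}$, so the exponents over that phase sum to at most $2\cdot4\cdot3L\cdot L^{-2}=24/L$.

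There are at most $2L$ phases, so $S_{k+2}^{t_k}\le C(S_3^{t_1}+1/N)\le CL/N$. Thus $S_{k+2}^t\le CL^{-3}\le L^{-2}$, which proves (15).

*Step 3: conclusion.* The bound $w_t\le3L$ shows that phase $k$ lasts at most $CL/\kappa_k$ rounds. All phases therefore finish by round $t_1+CL/\kappa_1<T$.

At round $t=t_{K-1}\ge t_1$, we have $y_{K-1}\ge0.9$. Both players earn $0$, by symmetry. Deviating to type $K$ earns

$$\sigma_t\kappa\,y_{K-1}+(1-\sigma_t)\Delta\ge0.9\kappa\ge\min\{1/10,\tau/5\}.\qquad\square$$

## D Conclusion

Comparing the leak $\tau\log\frac1{1-\varepsilon}$ with the payoff spread determines both the worst-case accuracy of the anchored loop and whether its one-step stability persists. The threshold is exact, but the growth rate below it is not: up to logarithms, our bounds on the logarithm of the amplification within $T$ rounds are $T^{1/2}$ and $T^{3/4}$.

The lower bounds are asymptotic, with large constants that we have not optimized. They use a fixed population and a constant temperature, and Theorem 5.2 uses a chosen payoff error that persists across rounds. They rule out a polynomial Lipschitz bound for the loop, but do not predict how often instability occurs on benchmark games.
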